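\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pm}{\mathcal{P}_{\mu}}
\newcommand{\bphi}{\boldsymbol{\varphi}}
\newcommand{\one}{\boldsymbol{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}

\title{On the Bregman divergences realized by\\ $\varphi$-families of probability distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine all $\varphi$-functions for which every smooth, non-degenerate Bregman divergence, restricted to a relatively compact convex domain in $\R^d$, is the $\varphi$-divergence of an affine subfamily of a $\varphi$-family. The non-atomic reference measure is prescribed, and nothing is assumed beyond the axioms of Vigelis and Cavalcante. The answer consists of two conditions, which we call steepness and roughness. The Kaniadakis $\kappa$-exponential, $0<\kappa\le1$, satisfies them if and only if the normalizing direction $u_0$ is unbounded. In that case we also find how much smoothness is needed. For $s>d/2+2$, every function of Sobolev class $H^s$ with positive definite Hessian is locally a normalizing function if $s$ is larger than $d/2+1/\kappa+\max\{1/2,\dist(1/\kappa,2\Z)\}$, and this fails if $s$ is smaller.
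\end{abstract}

\section{Introduction}

Fix a measure space $(T,\Sigma,\mu)$ that is $\sigma$-finite and has no atoms. We write $\E[\cdot]$ for the integral with respect to $\mu$, and $\Pm$ for the set of strictly positive probability densities. Pistone and Sempi \cite{PS} made $\Pm$ into a Banach manifold whose components are exponential families. Vigelis and Cavalcante \cite{VC} showed that the same can be done with a \textit{$\varphi$-function} $\varphi(t,u)$ instead of $e^u$, if densities are normalized along a suitable positive function $u_0$. Each of the resulting \textit{$\varphi$-families} has a convex normalizing function, whose Bregman divergence is the \textit{$\varphi$-divergence}. This paper deals with the converse question: which Bregman divergences are obtained in this way?

Let $\Omega\subset\R^d$ be bounded, open and convex. A \textit{smooth potential} on $\Omega$ is a function $f$ that is of class $C^\infty$ and has positive definite Hessian in a neighborhood of $\overline\Omega$. Its Bregman divergence is
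\[
B_f(\theta,\eta)=f(\theta)-f(\eta)-\nabla f(\eta)\cdot(\theta-\eta).
\]
Every dually flat manifold is described locally by such a function \cite{AN}. We say that $f\colon\Omega\to\R$ is \textit{realizable} if there are measurable functions $c\colon T\to\R$ and $u\colon T\to\R^d$ such that
\begin{equation}\label{eq:real}
p_\theta(t)=\varphi\bigl(t,c(t)+\theta\cdot u(t)-f(\theta)u_0(t)\bigr)\quad\text{belongs to }\Pm,\qquad\text{for all }\theta\in\Omega.
\end{equation}
The $\varphi$-divergence between $p_\eta$ and $p_\theta$ is then $B_f(\theta,\eta)$. Here $\mu$, $\varphi$ and $u_0$ are given in advance, and only $c$ and $u$ may depend on $f$. The pair $(\varphi,u_0)$ is called \textit{universal} if all smooth potentials, in all dimensions, are realizable.

For the exponential function with $u_0=1$, condition \eqref{eq:real} says that $e^f$ is a Laplace transform. This is why the correspondence of Banerjee, Merugu, Dhillon and Ghosh \cite{BMDG} between exponential families and Bregman divergences covers only a special class of analytic potentials. Tojo and Yoshino \cite{TY} proved that an open exponential family is determined, up to equivalence, by its Hessian structure. L\^e \cite{Le} realized the metric and cubic tensor of any compact statistical manifold by a statistical model, which in general is curved. For deformed exponentials, the passage from a family to a Hessian structure is studied in \cite{Naudts,AOM,MT}. We know of no published characterization in the opposite direction.

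We characterize universality among all $\varphi$-functions. Write $\bphi(c)(t)=\varphi(t,c(t))$. We call $(\varphi,u_0)$ \textit{steep} if
\begin{equation}\label{eq:steep}
\sup_{\bphi(c)\in\Pm}\ \frac{\E[\bphi(c+u_0)]-1}{1-\E[\bphi(c-u_0)]}=\infty .
\end{equation}
Let $\Delta^n_v\bphi(c)=\sum_{i=0}^n(-1)^{n-i}\binom ni\bphi(c+iv)$, and consider the moduli of smoothness
\[
\omega_n(h)=\sup\bigl\{\E\bigl[|\Delta^n_{hv}\bphi(c)|\bigr]:\ v\ge0,\ \E[\bphi(c+v)]\le1\bigr\},\qquad 0<h\le 1/n,
\]
where $c$ and $v$ are measurable functions. We call $\varphi$ \textit{rough} if there is an integer $N\geq1$ such that, for every $n$,
\begin{equation}\label{eq:rough}
\omega_n(h)\ge h^N\qquad\text{for all sufficiently small }h.
\end{equation}
Our main result (Theorem \ref{thm:main}) is that \textit{$(\varphi,u_0)$ is universal if and only if it is steep and rough}. The exponential function with $u_0=1$ has neither property. The Kaniadakis $\kappa$-exponential \cite{Kan}, for $0<\kappa\le1$, is universal exactly when $u_0$ is essentially unbounded. So the freedom in the choice of $u_0$, introduced in \cite{VC}, is what allows a single $\kappa$-divergence to reproduce the Bregman divergences of all smooth potentials. In particular, it reproduces the quantum relative entropy on any compact set of invertible density matrices.

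For the $\kappa$-exponential with unbounded $u_0$ we then pass to potentials of finite smoothness. Let $s>d/2+2$, so that functions in the Sobolev space $H^s$ have a continuous Hessian, and put
\begin{equation}\label{eq:sstar}
s_*=\frac d2+\alpha+\max\Bigl\{\frac12,\ \dist(\alpha,2\Z)\Bigr\},\qquad \alpha=\frac1\kappa .
\end{equation}
Theorem \ref{thm:sharp} states that \textit{every $H^s$ function with positive definite Hessian is locally realizable if $s>s_*$, and that some such function is not if $s<s_*$}. The endpoint $s=s_*$ is not decided. The exponent $\alpha+(d+1)/2$ is known for representations by \textit{signed} integrals of ridge functions $(\omega\cdot\theta-a)_+^\alpha$ with integer $\alpha$; see Mao, Siegel and Xu \cite{MSX}, and also \cite{HT}. The dependence of \eqref{eq:sstar} on the distance to the even integers comes from the positivity of densities. We make no claim about unbounded domains, or about potentials that degenerate at the boundary.

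Section \ref{sec:prelim} collects what we need about $\varphi$-families and Sobolev spaces. In Section \ref{sec:constr}, the nonlinear problem \eqref{eq:real} is reduced to an inequality for linear functionals. Universal pairs are characterized in Section \ref{sec:univ}, and the exponent \eqref{eq:sstar} is obtained in Section \ref{sec:kappa}.

\section{$\varphi$-families and Sobolev spaces}\label{sec:prelim}

We recall the definitions of \cite{VC}. A $\varphi$-function is a function $\varphi(t,u)$, measurable in $t$, such that $\varphi(t,\cdot)$ is a convex increasing homeomorphism of $\R$ onto $(0,\infty)$ for $\mu$-a.e.\ $t$. It comes with a measurable function $u_0\colon T\to(0,\infty)$ satisfying
\begin{equation}\label{eq:a4}
\E[\bphi(c+\lambda u_0)]<\infty,\qquad\text{for all }\lambda>0\text{ and all }c\text{ with }\bphi(c)\in\Pm .
\end{equation}
Given $\bphi(c)\in\Pm$, let $\mathcal K_c^\varphi$ be the set of functions $v$ for which $\bphi(c+\lambda v)$ is integrable for all $\lambda$ near $[0,1]$. The normalizing function $\psi\colon\mathcal K_c^\varphi\to\R$ is defined by $\bphi(c+v-\psi(v)u_0)\in\Pm$, and these densities form the $\varphi$-family $\mathcal F_c^\varphi$. The coordinate of such a density is $v-l(v)u_0$, where $l(v)=\E[v\bphi_+'(c)]/\E[u_0\bphi'_+(c)]$. The $\varphi$-divergence $D_\varphi$ is the Bregman divergence of $\psi$ in this coordinate, with its entries interchanged.

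\begin{prop}\label{pro:div}
If a differentiable function $f$ satisfies \eqref{eq:real}, then the densities $p_\theta$ lie in one $\varphi$-family, their coordinates are affine in $\theta$, and $D_\varphi(p_\eta\,\Vert\, p_\theta)=B_f(\theta,\eta)$.
\end{prop}
\begin{proof}
Fix $\theta_0\in\Omega$, write $p_{\theta_0}=\bphi(c_0)$, and put $v_\theta=(\theta-\theta_0)\cdot u$. Since $\Omega$ is open and convex, \eqref{eq:real} and \eqref{eq:a4} give $v_\theta\in\mathcal K^\varphi_{c_0}$ and $\psi(v_\theta)=f(\theta)-f(\theta_0)$. The value of $\psi$ at the coordinate $v_\theta-l(v_\theta)u_0$ is $f(\theta)-f(\theta_0)-l(v_\theta)$. It differs from $f$ by an affine function, which does not affect the Bregman divergence.
\end{proof}

Realizability is preserved by affine changes of $\theta$, by adding an affine function to $f$, and by restriction to an affine subspace. As noted in \cite{VC}, the substitution of $\varphi(t,u_0(t)u)$ for $\varphi(t,u)$ reduces matters to $u_0=1$. It does not change realizability, steepness or roughness. \textit{We assume $u_0=1$ wherever $u_0$ is not displayed.} To a realization \eqref{eq:real} we associate the function
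\begin{equation}\label{eq:F}
F(\theta,y)=\E[\bphi(c+\theta\cdot u-yu_0)],\qquad(\theta,y)\in\Omega\times\R .
\end{equation}
It is finite, convex and strictly decreasing in $y$, and $F(\theta,f(\theta))=1$.

The next lemma is a form of Krasnosel'skii's growth condition for superposition operators \cite{Kras}.

\begin{lem}\label{lem:growth}
There are a constant $K>1$ and an integrable function $k_0\ge0$ such that $\varphi(t,u+1)\le K\varphi(t,u)+k_0(t)$, for a.e.\ $t$ and all $u\in\R$.
\end{lem}
\begin{proof}
Otherwise $\sup_u\{\varphi(t,u+1)-4^j\varphi(t,u)\}$ has infinite integral for each $j\ge2$. As $\mu$ has no atoms, we find a function $c_j$ and a set $A_j$ such that $\bphi(c_j+1)\ge4^j\bphi(c_j)$ on $A_j$ and $\E[\bphi(c_j+1)\one_{A_j}]=2^j$. Then $\sum_j\bphi(c_j)\one_{A_j}$ has integral at most $1/2$, so it is dominated by some $\bphi(c)\in\Pm$. Now $\E[\bphi(c+1)]\ge2^j$ for all $j$, contrary to \eqref{eq:a4}.
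\end{proof}

For $s>d/2$, let $X=H^s(\Omega)$ be the space of restrictions to $\Omega$ of real functions in $H^s(\R^d)$, with the quotient norm $\Vert\cdot\Vert$. It is a separable Hilbert space, it embeds in $C(\overline\Omega)$, and smooth functions are dense in it. We use the following standard facts on composition \cite[Chapter 5]{RS}. If $\rho\in C^\infty(\R)$, then $g\mapsto\rho(g)$ maps $X$ continuously into $X$, and
\begin{equation}\label{eq:comp}
\Vert\rho(g)\Vert\le C\Vert\rho\Vert_{C^m[-L,L]}\qquad\text{if }\sup|g|\le L-1 .
\end{equation}
Here $m$ depends only on $s$, and $C$ depends only on $s$, $\Omega$, $L$ and a bound for $\Vert g\Vert$.

Besides the dual norm $\Vert\Lambda\Vert$ of a functional $\Lambda\in X^*$, we use the weaker norm
\[
\Vert\Lambda\Vert_-=\sup\{|\Lambda(g)|:\Vert g\Vert_{H^{s+1}(\Omega)}\le1\}.
\]
By Rellich's theorem, $\Vert\Lambda_j\Vert_-\to0$ whenever $\Lambda_j\to0$ weakly. The letter $\ell$ always denotes an affine function of $\theta$.

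\section{Construction of a family with prescribed normalizing function}\label{sec:constr}

In this section $f$ is any element of $X$. To realize $f$, we have to select an affine function $\ell_t$ for each $t$ so that the functions $\varphi(t,\ell_t-f)$ integrate to the constant $1$. We first show that a selection can imitate an average. This is an approximate Lyapunov theorem of the type proved by Uhl \cite{Uhl}, and the argument is Maurey's \cite{Pisier}.

\begin{lem}\label{lem:select}
Let $H$ be a separable Hilbert space and $(Z,P)$ a probability space. Suppose that $e\colon T\times Z\to H$ is measurable and $\Vert e(t,z)\Vert_H\le m(t)$, with $m$ integrable. Then $\iint e\,dP\,d\mu$ is a limit of vectors $\int e(t,z(t))\,d\mu$, where $z\colon T\to Z$ is a simple function.
\end{lem}
\begin{proof}
Divide $T$ into sets $T_1,\dots,T_n$ with $\E[m\one_{T_i}]=\E[m]/n$, and take independent points $z_i$ with law $P$. The random vector $\sum_i\int_{T_i}e(t,z_i)\,d\mu$ has mean $\iint e\,dP\,d\mu$ and variance at most $\E[m]^2/n$.
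\end{proof}

The function $\varphi(t,\ell-f)$ need not belong to $X$, so we smooth it in a way that can be undone gradually. Let $\nu_0$ be the law of $\sum_{j\ge1}2^{-j}U_j$, where the $U_j$ are independent and uniform on $[-1,1]$. This symmetric law, which goes back to \cite{JW}, is supported in $[-1,1]$. It has a $C^\infty$ density, because its Fourier transform decreases rapidly. For $\delta\in\{1,\frac12,\frac14,\dots\}$, put
\[
\varphi_\delta(t,u)=\int\varphi(t,u+\delta w)\,d\nu_0(w),\qquad e(t,\ell,\delta)=\varphi_\delta(t,\ell-f)\in X .
\]
The vector $e(t,\ell,\delta)$ is continuous in $\ell$. It is measurable in $t$, since its point values are. By the definition of $\nu_0$,
\begin{equation}\label{eq:refine}
e(t,\ell,\delta)=\frac12\int_{-1}^1e\bigl(t,\ell+\tfrac{\delta z}2,\tfrac\delta2\bigr)\,dz .
\end{equation}
From \eqref{eq:comp} we get
\begin{equation}\label{eq:atom}
\Vert e(t,\ell,\delta)\Vert\le C\varphi(t,\ell(0)+C),
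\end{equation}
where $C$ depends on $f$ and on bounds for $|\nabla\ell|$ and $1/\delta$. For $\Lambda\in X^*$, we define
\[
\sigma_t(\Lambda)=\sup_{\ell,\delta}\Lambda(e(t,\ell,\delta)),\qquad S(\Lambda)=\int_T\sigma_t(\Lambda)\,d\mu .
\]
The supremum can be taken over a countable set, and it is non-negative, as we see from \eqref{eq:atom} by letting $\ell(0)\to-\infty$. For every $\ell$ and every non-negative $\chi\in C_c^\infty(\R)$,
\begin{equation}\label{eq:key}
\Lambda\bigl((\varphi(t,\cdot)*\chi)(\ell-f)\bigr)\le\sigma_t(\Lambda)\int\chi .
\end{equation}
Indeed, this holds with $\varphi_\delta$ instead of $\varphi$, and $\varphi_\delta(t,\cdot)*\chi\to\varphi(t,\cdot)*\chi$ locally uniformly with all derivatives.

\begin{prop}\label{pro:crit}
Suppose that, for some $r>0$, we have $S(\Lambda)\ge\Lambda(1)+r\Vert\Lambda\Vert$ for all $\Lambda\in X^*$. Then $f$ is realizable.
\end{prop}
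\begin{proof}
A \textit{trial} is a measurable map $t\mapsto(\ell_t,\delta_t)$ such that $|\nabla\ell_t|$ and $1/\delta_t$ are bounded and $\varphi(t,\ell_t(0))$ is integrable. By \eqref{eq:atom} and Lemma \ref{lem:growth}, its \textit{value} $\int e(t,\ell_t,\delta_t)\,d\mu$ exists as a Bochner integral in $X$. Let $\mathcal C$ be the closure of the set of values. Lemma \ref{lem:select}, with a two-point space $Z$, shows that $\mathcal C$ is convex.

We claim that $\sup_{\mathcal C}\Lambda\ge S(\Lambda)$. Fix $p\in\Pm$ and $\varepsilon>0$. Taking very negative constants $\ell_t^0$, we obtain a trial $(\ell^0_t,1)$ with $\Vert e(t,\ell_t^0,1)\Vert\le\varepsilon p(t)$. Enumerate a countable set of pairs $(\ell,\delta)$ that defines $\sigma_t$, and let $T_j\uparrow T$ be sets on which $\varphi(\cdot,0)$ is integrable. Off $T_j$, use $(\ell_t^0,1)$. On $T_j$, maximize $\Lambda(e)$ among $(\ell^0_t,1)$ and the first $j$ pairs. Monotone convergence gives $\sup_{\mathcal C}\Lambda\ge S(\Lambda)-\varepsilon\Vert\Lambda\Vert$, and the claim follows. By the Hahn--Banach theorem, $\mathcal C$ contains the closed ball with center $1$ and radius $r$.

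We now construct trials with values $x_k$ such that $\Vert x_k-1\Vert\le r2^{-k}$, for $k\ge1$. The first exists because $1\in\mathcal C$. Suppose that the $k$-th is given, with integrand $e_k$, and put $w=2^{-k}$. The point $y$ defined by $(1-w)x_k+wy=1$ satisfies $\Vert y-1\Vert\le r$. Hence there is an auxiliary trial, with integrand $e_k'$, whose value is as close to $y$ as we wish. The next trial is formed in two steps.

First, we apply Lemma \ref{lem:select} to $z\cdot(e_k(t),e'_k(t),p(t))\in X\oplus X\oplus\R$, where $z\in\{0,1\}$ equals $1$ with probability $w$. We get a set $A_k$ over which the integrals of $e_k$, $e_k'$ and $p$ are as close as we wish to $wx_k$, $wy$ and $w$. In particular, we can assume that
\begin{equation}\label{eq:Ak}
\Bigl\Vert\int_{A_k}e_k'\,d\mu\Bigr\Vert+\int_{A_k}p\,d\mu\le C2^{-k},
\end{equation}
with $C$ independent of $k$. On $A_k$ we switch to the auxiliary trial. Second, we replace every $(\ell_t,\delta_t)$ by $(\ell_t+\delta_tz(t)/2,\delta_t/2)$, where $z(t)\in[-1,1]$. By \eqref{eq:refine} and Lemma \ref{lem:select}, this can be done with an arbitrarily small change in the value. So we can achieve $\Vert x_{k+1}-1\Vert\le r2^{-k-1}$.

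By \eqref{eq:Ak} and the Borel--Cantelli lemma, almost every $t$ is switched finitely many times. After the last switch, $\nabla\ell_t$ is fixed, and the intervals $[\ell_t(0)-\delta_t,\ell_t(0)+\delta_t]$ are nested and shrink to a point. Thus there is a measurable family of affine functions $\ell^\infty_t$ with $e_k(t)(\theta)\to\varphi(t,\ell_t^\infty(\theta)-f(\theta))$.

It remains to pass to the limit in the integral. Put $A_0=T$ and $e_0'=e_1$. Suppose that $t$ receives the affine function $\ell'$ at the $j$-th switch. Until the next switch, we have
\[
e_k(t)\le\varphi(t,\ell'-f+1)\le K\varphi(t,\ell'-f)+k_0(t)\le Ke_j'(t)+k_0(t)
\]
on $\Omega$, by Lemma \ref{lem:growth} and Jensen's inequality. Therefore all $e_k(\cdot)(\theta)$ are dominated by $k_0+K\sum_j\one_{A_j}e'_j(\cdot)(\theta)$, which is integrable by \eqref{eq:Ak}. We conclude that $\int\varphi(t,\ell^\infty_t(\theta)-f(\theta))\,d\mu=\lim x_k(\theta)=1$, for every $\theta\in\Omega$.
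\end{proof}

We will use this criterion in the following form.

\begin{prop}\label{pro:alt}
Suppose that there is a constant $C$ such that
\begin{equation}\label{eq:apriori}
\Vert\Lambda\Vert\le C\bigl(S(\Lambda)+\Vert\Lambda\Vert_-\bigr),\qquad\text{for all }\Lambda\in X^* .
\end{equation}
Then $f$ is realizable, or there is a functional $\Lambda\ne0$ with $S(\Lambda)\le\Lambda(1)$.
\end{prop}
\begin{proof}
If $f$ is not realizable, Proposition \ref{pro:crit} provides $\Lambda_j$ with $\Vert\Lambda_j\Vert=1$ and $S(\Lambda_j)\le\Lambda_j(1)+1/j$. A subsequence converges weakly to some $\Lambda$. Each $\sigma_t$ is non-negative and weakly lower semi-continuous, so Fatou's lemma gives $S(\Lambda)\le\Lambda(1)$. If $\Lambda=0$, then $S(\Lambda_j)$ and $\Vert\Lambda_j\Vert_-$ tend to $0$ along this subsequence, contrary to \eqref{eq:apriori}.
\end{proof}

\section{Universal $\varphi$-functions}\label{sec:univ}

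Our two conditions have separate roles in Proposition \ref{pro:alt}. Steepness excludes the second alternative, and roughness supplies \eqref{eq:apriori}. We begin with steepness.

\begin{lem}\label{lem:steep}
Assume that $(\varphi,u_0)$ is steep, $f\in X$, and $S(\Lambda)\le\Lambda(1)$. Then
\begin{equation}\label{eq:exp}
\Lambda(1)\ge0\qquad\text{and}\qquad\Lambda(e^{\ell-Rf})\le0,\quad\text{for all }\ell\text{ and all }R>\log K .
\end{equation}
\end{lem}
\begin{proof}
The first inequality holds because $S\ge0$. For $\bphi(c)\in\Pm$, consider the convex increasing function $J(y)=\E[\bphi(c+y)]-1$. We apply \eqref{eq:key} to $\ell+c(t)$ and integrate over $T$, which is legitimate by \eqref{eq:comp} and Lemma \ref{lem:growth}. The result is
\[
\Lambda\bigl((J*\chi)(\ell-f)\bigr)\le0,\qquad\text{for }0\le\chi\in C_c^\infty(\R).
\]
Fix $\ell$ and $L\ge\sup|\ell-f|+1$. Take a smooth $\vartheta\ge0$ that vanishes on $(-\infty,-L-1]$ and equals $1$ on $[-L,\infty)$, and put
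\[
H(x)=\int J(y)\,\vartheta(y-x)e^{-R(y-x)}\,dy .
\]
By Lemma \ref{lem:growth}, $J(y)\le CK^y$ for $y\ge0$. Hence smooth truncations of the kernel give functions $J*\chi$ that converge to $H$ locally uniformly with all derivatives, and $\Lambda(H(\ell-f))\le0$.

For $|x|\le L$, the integral over $y\ge0$ equals $Ae^{Rx}$, where
\[
A=\int_0^\infty J(y)e^{-Ry}\,dy\ge J(1)e^{-R}/R .
\]
The remaining integral is over $[-2L-1,0]$, where $|J|\le(2L+1)|J(-1)|$ by convexity. Thus
\[
\Vert H/A-e^{Rx}\Vert_{C^m[-L,L]}\le C\,|J(-1)|/J(1),
\]
with $C$ independent of $c$. By \eqref{eq:steep}, the right side can be made arbitrarily small. It follows from \eqref{eq:comp} that $\Lambda(e^{R(\ell-f)})\le0$.
\end{proof}

\begin{lem}\label{lem:laplace}
If $f$ is a smooth potential and $\Lambda$ satisfies \eqref{eq:exp}, then $\Lambda=0$.
\end{lem}
\begin{proof}
Let $g\ge0$ be smooth, with support in a small convex neighborhood of $\overline\Omega$, and put
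\[
g_R(\theta)=\Bigl(\frac R{2\pi}\Bigr)^{d/2}\int e^{-RB_f(\theta,\eta)}g(\eta)\sqrt{\det f''(\eta)}\,d\eta .
\]
By \eqref{eq:exp}, $\Lambda(g_R)\le0$ for large $R$. Substitute $\eta=\theta+z/\sqrt R$. On the support of the integrand, $RB_f(\theta,\theta+z/\sqrt R)$ is at least a positive multiple of $|z|^2$, and its $\theta$-derivatives are $O(|z|^2)$. It converges to $\frac12z\cdot f''(\theta)z$ with all $\theta$-derivatives. By dominated convergence, $g_R\to g$ with all derivatives near $\overline\Omega$, so $\Lambda(g)\le0$.

For an arbitrary smooth $g$ and small $\varepsilon>0$, we now have $\Lambda(1\pm\varepsilon g)\le0\le\Lambda(1)$. Hence $\Lambda(g)=0$.
\end{proof}

The next lemma converts the oscillation of $\varphi$ at a small scale into an arbitrary oscillation in $\theta$. The phase function in its proof is the one familiar from changes of variables in pseudo-differential operators.

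\begin{lem}\label{lem:rough}
Assume that $\varphi$ is rough, $d$ is even, and $f$ is a smooth potential. Then \eqref{eq:apriori} holds if $s$ is large enough.
\end{lem}
\begin{proof}
With $N$ as in \eqref{eq:rough}, put $N_1=4N+4(N+1)(d+1)$ and take $s>d/2+N_1$. Let $\Omega'\supset\overline\Omega$ be a bounded open set such that $f$ is smooth near its closure. Let $w\in X$ have norm $1$. Using a Littlewood--Paley decomposition of an extension of $w$, Bernstein's inequality and a fixed cut-off, we can write
\[
w=\sum_{\lambda=1,2,4,\dots}\lambda^{d/2-s}b_\lambda\quad\text{in }X,\qquad b_\lambda\in C_c^\infty(\Omega'),\qquad\Vert b_\lambda\Vert_{C^k}\le C_k\lambda^k\quad(k\ge0).
\]
We will prove that, for all large $\lambda$,
\begin{equation}\label{eq:packet}
|\Lambda(b_\lambda)|\le C\lambda^{N_1}\bigl(S(\Lambda)+\Vert\Lambda\Vert_-\bigr)+C\Vert\Lambda\Vert .
\end{equation}
Constants do not depend on $w$, $\Lambda$, $\lambda$ or $t$. This is enough. Indeed, if $\lambda_0$ is large, the terms with $\lambda\ge\lambda_0$ contribute at most $C(S(\Lambda)+\Vert\Lambda\Vert_-)+\frac12\Vert\Lambda\Vert$ to $|\Lambda(w)|$. The other terms contribute at most $C\Vert\Lambda\Vert_-$.

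\textit{Choice of a profile.} Put $b=b_\lambda$, $h=\lambda^{-4}$ and $\varepsilon=h^{N+1}$. The integer $n$ will be fixed below in terms of $s$, $d$ and $N$. By \eqref{eq:rough}, there are functions $c$ and $v\ge0$ with
\begin{equation}\label{eq:cv}
\E[\bphi(c+v)]\le1,\qquad\E\bigl[|\Delta^n_{hv}\bphi(c)|\bigr]\ge h^N/2 .
\end{equation}
Let $\beta\in C_c^\infty(\R^d)$ equal $1$ on the ball of radius $1+2\sup_{\Omega'}|\nabla f|$. For $R\ge1$, $\eta\in\Omega'$ and $x\in\operatorname{supp}\beta$, define
\[
\Phi(\theta)=x\cdot(\theta-\eta)-\bigl(f(\theta)-f(\eta)\bigr)/R .
\]
Choose $L\ge3$ so that all these functions satisfy $|\Phi|\le L-2$ on $\Omega'$. Now fix $t$, and put
\[
R=\max\{1,v(t)/L\},\qquad g(y)=\varphi(t,c(t)+Ry),\qquad G(t)=\varphi(t,c(t)+v(t)+L).
\]
Then $g\le G(t)$ on $(-\infty,L]$, and $g$ has Lipschitz constant at most $G(t)$ on $(-\infty,L-1]$. Lemma \ref{lem:growth} gives $\E[G]\le C$. With $h'=hv(t)/R\le Lh$, we have $\Delta^n_{h'}g(0)=\Delta^n_{hv}\bphi(c)(t)$.

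Let $\rho$ be a smooth probability density supported in $[-1,1]$, let $\rho_\varepsilon=\varepsilon^{-1}\rho(\cdot/\varepsilon)$, and define
\[
\chi=(-\partial^2)^{d/2}\Delta_{h'}^n\rho_\varepsilon,\qquad I(\theta)=(2\pi)^{-d}\iint(g*\chi)(\Phi(\theta))\,b(\eta)\beta(x)\,d\eta\,dx .
\]
Since $d$ is even, $\chi$ is supported in $[-1,1]$ for large $\lambda$, and $|\chi|\le A:=C\varepsilon^{-d-1}$.

\textit{An upper bound for $\Lambda(I)$.} Fix a smooth $\chi_0\ge0$ that is supported in $[-2,2]$ and equals $1$ on $[-1,1]$. The function $c(t)+R\Phi$ has the form $\ell-f$. So \eqref{eq:key}, applied to dilates of the non-negative kernels $A\chi_0\pm\chi$, gives
\[
A\,\Lambda((g*\chi_0)(\Phi))\pm\Lambda((g*\chi)(\Phi))\le CA\,\sigma_t(\Lambda).
\]
The norm of $(g*\chi_0)(\Phi)$ in $H^{s+1}(\Omega)$ is at most $CG(t)$. Integrating in $\eta$ and $x$, we obtain
\begin{equation}\label{eq:upper}
|\Lambda(I)|\le C\varepsilon^{-d-1}\bigl(\sigma_t(\Lambda)+G(t)\Vert\Lambda\Vert_-\bigr).
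\end{equation}

\textit{Evaluation of $I$.} In the definition of $I$ we can replace $g$ by $g_0=g\one_{[-L,L]}$, for which $|\widehat{g_0}|\le2LG(t)$. The Fourier transform of $\chi$ is $|\xi|^d(e^{ih'\xi}-1)^n\widehat\rho(\varepsilon\xi)$. For $\xi\ne0$, put $U=be^{i\xi f/R}$. The substitution $\zeta=\xi x$ gives
\[
\Bigl(\frac{|\xi|}{2\pi}\Bigr)^d\iint e^{i\xi\Phi(\theta)}b(\eta)\beta(x)\,d\eta\,dx=b(\theta)+E_\xi(\theta),
\]
where
\[
E_\xi(\theta)=(2\pi)^{-d}e^{-i\xi f(\theta)/R}\int\bigl(\beta(\zeta/\xi)-1\bigr)e^{i\zeta\cdot\theta}\widehat U(\zeta)\,d\zeta .
\]
Fourier inversion of $g_0*\chi$ therefore yields
\begin{equation}\label{eq:I}
I=\Delta^n_{h'}(g*\rho_\varepsilon)(0)\,b+\frac1{2\pi}\int\widehat{g_0}(\xi)(e^{ih'\xi}-1)^n\widehat\rho(\varepsilon\xi)E_\xi\,d\xi .
\end{equation}
Where $\beta(\zeta/\xi)\ne1$, we have $|\xi|\le|\zeta|$ and $|\zeta-\xi\nabla f/R|\ge|\zeta|/2$. Integration by parts gives $|\widehat U(\zeta)|\le C_k\min\{1,(\lambda/|\zeta|)^k\}$ there. So, with $q=\lceil s\rceil$,
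\[
\Vert E_\xi\Vert_{C^q(\Omega')}\le C_k\int_{|\zeta|\ge|\xi|}(1+|\zeta|)^q\min\{1,(\lambda/|\zeta|)^k\}\,d\zeta .
\]
For $|\xi|\le\lambda^2$ we have $|e^{ih'\xi}-1|\le L\lambda^{-2}$, so this range contributes at most $CG(t)\lambda^{2+q+d-2n}$ to the norm of the last term in \eqref{eq:I}. For $|\xi|>\lambda^2$ we have $\lambda/|\zeta|\le|\zeta|^{-1/2}$, and the contribution is at most $CG(t)\lambda^{2(q+d+1)-k}$. Fix $n$ and $k$ so large that both exponents are at most $-4N$. Then the last term in \eqref{eq:I} has norm at most $CG(t)h^N$.

Removing $\rho_\varepsilon$ changes the coefficient of $b$ in \eqref{eq:I} by at most $CG(t)\varepsilon$. Combining this with \eqref{eq:upper}, we arrive at
\[
|\Delta^n_{hv}\bphi(c)(t)|\,|\Lambda(b)|\le C\varepsilon^{-d-1}\bigl(\sigma_t(\Lambda)+G(t)\Vert\Lambda\Vert_-\bigr)+CG(t)\bigl(\varepsilon|\Lambda(b)|+h^N\Vert\Lambda\Vert\bigr).
\]
We integrate over $T$, use \eqref{eq:cv}, and divide by $h^N$. The term $Ch|\Lambda(b)|$ is absorbed by the left side for large $\lambda$. Since $h^{-N}\varepsilon^{-d-1}=\lambda^{N_1}$, we obtain \eqref{eq:packet}.
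\end{proof}

We turn to the necessity of the two conditions. For steepness we use Popoviciu's inequality \cite{Pop}, which states that every convex $g\colon\R\to\R$ satisfies
\[
\frac13\sum_{i=1}^3g(x_i)+g\Bigl(\frac{x_1+x_2+x_3}3\Bigr)\ge\frac23\sum_{i<j}g\Bigl(\frac{x_i+x_j}2\Bigr).
\]

\begin{lem}\label{lem:necsteep}
If $(\varphi,u_0)$ is not steep, then some smooth potential on a disc in $\R^2$ is not realizable.
\end{lem}
\begin{proof}
Let $M<\infty$ be the supremum in \eqref{eq:steep}. Take unit vectors $z_1,z_2,z_3\in\R^2$ with sum $0$. The function $\gamma(\theta)=\max_i(-2z_i\cdot\theta)$ equals $1$ at the points $z_i$ and at their midpoints $-z_i/2$. On the disc of radius $2$, consider the smooth potential
\[
f(\theta)=\tau\log\sum_ie^{-2z_i\cdot\theta/\tau},\qquad\tau=\varepsilon/\log3,\quad0<\varepsilon<1/2 .
\]
It satisfies $\gamma\le f\le\gamma+\varepsilon$. Suppose that $f$ is realizable, and put $G=1-F$, with $F$ as in \eqref{eq:F}. This function is concave, is strictly increasing in $y$, and vanishes on the graph of $f$.

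We have $G(-z_i/2,1)\le0$. So Popoviciu's inequality, applied for each $t$ and integrated, gives $G(0,1)\le-\frac13\sum_iG(z_i,1)$. By concavity and the definition of $M$,
\[
-G(z_i,1)\le-\varepsilon G(z_i,f(z_i)-1)\le\varepsilon MG(z_i,f(z_i)+1)\le\varepsilon MG(z_i,3).
\]
Finally, $(0,1)=\frac1{10}(z_i,3)+\frac9{10}(-z_i/9,7/9)$, and the last point lies above the graph. Hence $G(z_i,3)\le10\,G(0,1)$. Since $G(0,1)>0$, we get $1\le10M\varepsilon$, which is false for small $\varepsilon$.
\end{proof}

\begin{lem}\label{lem:necrough}
If $\varphi$ is not rough, then some smooth potential on $(-1,1)$ is not realizable.
\end{lem}
\begin{proof}
Given $n$, put $m=3n$, and consider arrays $(a_{ij})$ with $0\le i\le m$ and $0\le j\le m^2$. If all $n$-th differences in $i$ and in $j$ vanish, then $a_{ij}$ is a polynomial of degree less than $n$ in each index. In that case $a_{i,i^2}$ is a polynomial of degree less than $m$. By linear algebra, there is a constant $C(n)$ such that every array satisfies
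\begin{equation}\label{eq:grid}
\Bigl|\sum_{i=0}^m(-1)^{m-i}\binom mi a_{i,i^2}\Bigr|\le C(n)\max|\Delta^na|,
\end{equation}
where the maximum is over the $n$-th differences in either index.

Since \eqref{eq:rough} fails for $N=2k$, there are integers $n_k$ such that $\omega_{n_k}(h)<h^{2k}$ for arbitrarily small $h$. For $k\ge5$, we choose such values $h_k\le2^{-k}$ successively. Writing $\eta_k=h_k^2$, $m_k=3n_k$ and $\eta_4=1$, we require that $C(n_k)h_k\le1$ and $(m_k+1)\eta_k<\eta_{k-1}/2$. Take $\beta\in C_c^\infty(-\frac12,\frac12)$ with $\beta(0)=1$, and put
\[
f(\theta)=\theta^2/2+\sum_{k\ge5}h_k^k\,\beta(\theta/\eta_k-m_k).
\]
The $k$-th term has $C^j$ norm at most $C_jh_k^{k-2j}$. So $f$ is a smooth potential if the $h_k$ are small enough.

Suppose that $f$ is realizable. Fix a large $k$, omit it from the subscripts, and put $a_{ij}=F(i\eta,j\eta^2/2)$. Then $a_{i,i^2}=1$ for $i<m$. At $\theta=m\eta$, convexity gives
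\[
a_{m,m^2}-1=F(\theta,f(\theta)-h^k)-1\ge h^k\bigl(1-F(\theta,f(\theta)+1)\bigr)\ge\varepsilon_0h^k .
\]
Here $\varepsilon_0>0$ is independent of $k$, since $F$ is continuous and $F(0,1)<1$.

Put $v=(|u|+1)/4$. Then $\E[\bphi(c+2v)]\le F(\frac12,-\frac12)+F(-\frac12,-\frac12)<\infty$. So $T$ can be divided into finitely many sets, say $q$, on each of which $\bphi(c+2v)$ has integral at most $1/2$. For large $k$, each $n$-th difference of $(a_{ij})$ is bounded in absolute value by some $\E[|\Delta^n_{hv'}\bphi(c')|]$, with $c'\le c+v$ and $0\le v'\le v$. Each of the $q$ sets contributes at most $\omega_n(h)$, as we see by taking $v'=0$ and $c'$ very negative outside it. Now \eqref{eq:grid} gives $\varepsilon_0h^k\le qC(n)h^{2k}\le qh^{2k-1}$, which is false for large $k$.
\end{proof}

Putting these lemmas together, we obtain the characterization.

\begin{thm}\label{thm:main}
Let $(T,\Sigma,\mu)$ be $\sigma$-finite and non-atomic, and let $\varphi$ be any $\varphi$-function, with $u_0$ satisfying \eqref{eq:a4}. The following statements are equivalent:
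\begin{itemize}
\item[(i)] for every $d$, every smooth potential on a bounded, open, convex subset of $\R^d$ is realizable;
\item[(ii)] statement {\upshape(i)} holds for $d=2$;
\item[(iii)] $(\varphi,u_0)$ is steep and $\varphi$ is rough.
\end{itemize}
\end{thm}
\begin{proof}
A realization of $f(\theta)+\theta_{d+1}^2$ on $\Omega\times(-1,1)$ restricts to a realization of $f$. So (ii) also covers $d=1$, and it implies (iii) by Lemmas \ref{lem:necsteep} and \ref{lem:necrough}. For the same reason, it suffices to deduce (i) from (iii) for even $d$. In that case, Lemma \ref{lem:rough} allows us to apply Proposition \ref{pro:alt}, and its second alternative is excluded by Lemmas \ref{lem:steep} and \ref{lem:laplace}.
\end{proof}

The criterion becomes pointwise when $\varphi(t,\cdot)$ is \textit{regularly varying}, that is, when there is an index $\alpha(t)\in[1,\infty)$ such that
\begin{equation}\label{eq:rv}
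\varphi(t,Rx)/\varphi(t,R)\to x_+^{\alpha(t)},\qquad\text{as }R\to\infty .
\end{equation}
By monotonicity, this convergence is locally uniform in $x\in\R$.

\begin{cor}\label{cor:rv}
Assume that $\varphi(t,\cdot)$ is regularly varying for a.e.\ $t$. Then $(\varphi,u_0)$ is universal if and only if
\begin{equation}\label{eq:point}
\esssup_{t\in T}\ \sup_{b\in\R}\ \frac{\varphi(t,b+u_0(t))-\varphi(t,b)}{\varphi(t,b)-\varphi(t,b-u_0(t))}=\infty .
\end{equation}
\end{cor}
\begin{proof}
We first check roughness. Choose $N$ so that $\alpha(t)\le N-1$ on a set of positive measure. Fix $n$ and $h$, and take the constants $v=R$ and $c=-(n-1)hR$. By \eqref{eq:rv}, $\Delta^n_{hv}\bphi(c)/\bphi(R)\to h^{\alpha(t)}$. For large $R$, there is thus a set $A$ with $\E[\bphi(R)\one_A]=1/2$ on which this ratio is at least $h^{N-1}/2$. Taking $v=0$ and $c$ very negative outside $A$, we get $\omega_n(h)\ge h^{N-1}/4$.

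Clearly, steepness implies \eqref{eq:point}. Conversely, assume \eqref{eq:point}, and let $M>0$. There are a number $b$ and a set $A$, with $A$ and $T\setminus A$ of positive measure, such that $\E[\bphi(b)\one_A]<1/2$ and the ratio in \eqref{eq:point} exceeds $M$ on $A$. Put $c=b$ on $A$, and $\varepsilon=\E[(\bphi(b)-\bphi(b-u_0))\one_A]$. By \eqref{eq:rv}, $\bphi(R-u_0)/\bphi(R)\to1$ a.e. So we can extend $\bphi(c)$ to a density in $\Pm$ by placing all but at most $\varepsilon/2$ of the remaining mass on a set where $c=R$ and $\bphi(R-u_0)\ge(1-\varepsilon/2)\bphi(R)$. The ratio in \eqref{eq:steep} is then at least $M\varepsilon/(2\varepsilon)=M/2$.
\end{proof}

\begin{example}\label{ex:kappa}
Let $\kappa\colon T\to[-1,1]$ be measurable, with $\essinf|\kappa|>0$. The variable $\kappa$-exponential of \cite{VC} is
\[
\exp_\kappa(t,u)=\bigl(\kappa(t)u+\sqrt{1+\kappa(t)^2u^2}\bigr)^{1/\kappa(t)} .
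\]
It depends only on $|\kappa|$, and it is regularly varying with index $1/|\kappa(t)|$. Since $\exp_\kappa^{|\kappa|}$ is $2$-Lipschitz, \eqref{eq:a4} holds whenever $\E[u_0^{1/|\kappa|}]<\infty$. The ratio in \eqref{eq:point} is at least $u_0(t)$ at $b=0$. It is always at most $e^{2u_0(t)}$, because $(\log\exp_\kappa')'\le2$. Therefore \textit{$(\exp_\kappa,u_0)$ is universal if and only if $u_0$ is essentially unbounded}. For instance, we can take Lebesgue measure on $(0,1)$ and $u_0(t)=-\log t$.
\end{example}

\begin{example}
Universality is also possible with $u_0=1$ and an entire function $\varphi$ that does not depend on $t$. Let $\mu$ be finite, let $\mathrm N$ be the standard normal distribution function, and put $\varphi(u)=\int_{-\infty}^u\mathrm N(x)\,dx$. This function is $1$-Lipschitz, so \eqref{eq:a4} holds, and it is regularly varying with index $1$. The ratio in \eqref{eq:point} is at least $\mathrm N(b+\frac12)/(2\mathrm N(b))$, which tends to infinity as $b\to-\infty$.

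In contrast, for $\varphi(u)=e^u$ and $u_0=1$ the ratio in \eqref{eq:steep} equals $e$. Moreover, $\omega_n(h)\le C_nh^n$ for $h\le1/(2n)$, since $(e^{hv}-1)^n\le(hv)^ne^{v/2}$.
\end{example}

\begin{example}
Let $H_1,\dots,H_d$ be a basis of the traceless Hermitian matrices of a given size. The invertible density matrices are $\varrho_\theta=\exp(\theta\cdot H-f(\theta))$, where $f(\theta)=\log\operatorname{Tr}\exp(\theta\cdot H)$ is a smooth potential on every ball. For any universal pair and any ball $\Omega$, Proposition \ref{pro:div} provides classical densities $p_\theta$ of the form \eqref{eq:real} such that
\[
D_\varphi(p_\eta\,\Vert\,p_\theta)=\operatorname{Tr}\varrho_\eta(\log\varrho_\eta-\log\varrho_\theta),\qquad\text{for all }\eta,\theta\in\Omega .
\]
\end{example}

\section{The $\kappa$-divergence}\label{sec:kappa}

In this section $\varphi$ is the variable $\kappa$-exponential of Example \ref{ex:kappa}, and $u_0$ is essentially unbounded. We put $\alpha=1/\esssup|\kappa|\ge1$, and define $s_*$ by the formula in \eqref{eq:sstar} with this value of $\alpha$. Note that $s_*\ge d/2+2$, with equality exactly when $\alpha\le3/2$. After a dilation, we can assume that $\overline\Omega$ lies in the open unit ball.

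We first replace Lemma \ref{lem:rough} by a sharp estimate. The decomposition into ridge functions is the one used in \cite{MSX}. To keep the weights positive, we use powers of a holomorphic function with positive real part, a device from the theory of conjugate functions \cite{Pich,Zyg}.

\begin{lem}\label{lem:ridge}
Let $s>s_*$. There is a constant $C$, independent of $f\in X$, such that $\Vert\Lambda\Vert\le C\Vert\Lambda\Vert_-$ whenever $S(\Lambda)<\infty$.
\end{lem}
\begin{proof}
For a.e.\ $t$ we have $\sigma_t(\Lambda)<\infty$. We apply \eqref{eq:key} to $R\ell$ and $R^{-1}\chi(\cdot/R)$, divide by $\varphi(t,R)$, and let $R\to\infty$, using \eqref{eq:rv}. Then we let $\alpha(t)$ approach $\alpha$ along such points $t$. This gives
\begin{equation}\label{eq:polar}
\Lambda\bigl((x_+^\alpha*\chi)(\ell)\bigr)\le0,\qquad\text{for all }\ell\text{ and }0\le\chi\in C_c^\infty(\R).
\end{equation}

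Let $I_\pm$ be the Weyl integrals of order $\alpha+1$ on $2\pi$-periodic functions. They annihilate constants, and multiply the $k$-th Fourier coefficient by $(\pm ik)^{-\alpha-1}$ for $k\neq0$. We have $I_\pm m(x)=\int_{-\pi}^\pi\Psi(\pm(x-a))m(a)\,da$, where $\Psi(x)-x_+^\alpha/\Gamma(\alpha+1)$ is smooth on $(-2\pi,2\pi)$ \cite[Chapter XII, \S8]{Zyg}. Let $m\ge0$ be smooth and periodic, and let $\vartheta\in C_c^\infty(-\pi,\pi)$ be non-negative and equal to $1$ on $[-2,2]$. On $[-1,1]$, the function $I_+m-x_+^\alpha*(\vartheta m)/\Gamma(\alpha+1)$ has each derivative bounded by a multiple of $\Vert m\Vert_{L^1}$. The same holds for $I_-$ after a reflection. So \eqref{eq:polar} gives, for every unit vector $\omega$,
\begin{equation}\label{eq:weyl}
\Lambda\bigl((I_\pm m)(\omega\cdot\theta)\bigr)\le C\Vert m\Vert_{L^1}\Vert\Lambda\Vert_- .
\end{equation}

Put $r=s-(d-1)/2$ and $\gamma=\dist(\alpha,2\Z)$. The inequality $s>s_*$ means that $r-\alpha-1>\max\{0,\gamma-\frac12\}$. Let $g$ be smooth, real and periodic. Write $g=\bar g+I_+G$, where $\bar g$ is constant and $G$ has mean zero. We claim that there are smooth periodic functions $m_\pm$ such that
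\begin{equation}\label{eq:cushion}
m_\pm\ge|G|,\qquad I_+m_++I_-m_-=0,\qquad\Vert m_\pm\Vert_{L^1}\le C\Vert g\Vert_{H^r} .
\end{equation}
If $\gamma=1$, then $\sup|G|\le C\Vert g\Vert_{H^r}$, and we take $m_\pm=\sup|G|$.

If $\gamma<1$, the Sobolev inequality provides a finite $q$ with $1/q<1-\gamma$ and $\Vert G\Vert_{L^q}\le C\Vert g\Vert_{H^r}$. We can assume $G\ne0$. Let $W$ be holomorphic in the unit disc, with $W(0)>0$ and with real part $(G^2+\Vert G\Vert_{L^q}^2)^{q/2}$ on the circle. It is smooth up to the boundary and has positive real part. Let $2j$ be an even integer nearest to $\alpha$, put $\tau=\pi(\alpha-2j)/2$, and define
\[
m_\pm(x)=\frac{\operatorname{Re}\bigl(e^{\pm i\tau}W(e^{ix})^{1/q}\bigr)}{\cos\bigl(\frac\pi2(\gamma+\frac1q)\bigr)} .
\]
The argument of $e^{\pm i\tau}W^{1/q}$ is at most $\frac\pi2(\gamma+\frac1q)$ in absolute value, so $m_\pm\ge|W|^{1/q}\ge|G|$. The mean of $m_\pm$ is at most $CW(0)^{1/q}\le C\Vert G\Vert_{L^q}$. For $k>0$, the $k$-th Fourier coefficient of the real function $I_+m_++I_-m_-$ contains the factor $\cos(\tau-\frac\pi2(\alpha+1))=0$. This proves \eqref{eq:cushion}.

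Now $g=\bar g+I_+(G+m_+)+I_-m_-$. Applying \eqref{eq:weyl} to this decomposition, for $g$ and for $-g$, we get
\[
|\Lambda(g(\omega\cdot\theta))|\le C\Vert g\Vert_{H^r}\Vert\Lambda\Vert_- .
\]
By means of a cut-off, this extends to smooth $g\in H^r(\R)$. Finally, let $w\in C_c^\infty(\R^d)$ be real. Fourier inversion in polar coordinates gives $w(\theta)=\int_{|\omega|=1}g_\omega(\omega\cdot\theta)\,d\omega$, where $g_\omega$ is real and $\widehat{g_\omega}(\xi)=C_d|\xi|^{d-1}\widehat w(\xi\omega)$. By Plancherel's theorem, $\int\Vert g_\omega\Vert_{H^r}^2\,d\omega\le C\Vert w\Vert^2_{H^s(\R^d)}$. Hence $|\Lambda(w)|\le C\Vert w\Vert_{H^s(\R^d)}\Vert\Lambda\Vert_-$.
\end{proof}

\begin{prop}\label{pro:open}
Let $s>s_*$, and let $f_0$ be a smooth potential on $\Omega$. There is a neighborhood $\mathcal U$ of $f_0$ in $H^s(\Omega)$ such that $\tau f$ is realizable for all $f\in\mathcal U$ and $0<\tau\le1$.
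\end{prop}
\begin{proof}
Otherwise there are $f_j\to f_0$ and $\tau_j\in(0,1]$ such that $\tau_jf_j$ is not realizable. We apply Lemma \ref{lem:ridge}, Proposition \ref{pro:alt} and Lemma \ref{lem:steep} to $\tau_jf_j$. We obtain functionals with $\Vert\Lambda_j\Vert=1$ and $\Vert\Lambda_j\Vert_-\ge1/C$ that satisfy \eqref{eq:exp} for $\tau_jf_j$, and hence also for $f_j$. A subsequence has a weak limit $\Lambda\ne0$, which satisfies \eqref{eq:exp} for $f_0$. This contradicts Lemma \ref{lem:laplace}.
\end{proof}

To see that $s_*$ cannot be lowered, we write the $\kappa$-exponential as a positive mixture of truncated powers.

\begin{lem}\label{lem:mix}
Let $\alpha>1$. Suppose that $f$ is realizable near $0$, with $f(0)=0$. Then, for $Y=(\theta,y)$ near the origin,
\begin{equation}\label{eq:mix}
F(Y)=\int(a+v\cdot Y)_+^\alpha\,d\nu(a,v),\qquad\int(1+|a|)^\alpha\,d\nu<\infty,
\end{equation}
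where $\nu$ is a positive measure on the pairs with $a\in\R$, $|v|=1$ and $v_{d+1}<0$.
\end{lem}
\begin{proof}
For $q>1$ there is a constant $C_q>0$ such that
\[
\bigl(x+\sqrt{1+x^2}\bigr)^q=C_q\int_{-\infty}^x(x-z)^q(1+z^2)^{-q-1/2}\,dz .
\]
Indeed, the operator $(1+x^2)\partial_x^2+x\partial_x-q^2$ maps the integrand to $-\partial_z[q(x-z)^{q-1}(1+z^2)^{1/2-q}]$, so it annihilates the integral. Its kernel is spanned by $(x+\sqrt{1+x^2})^{\pm q}$, and the integral tends to $0$ as $x\to-\infty$. Moreover, for $q>\alpha$, the function $x_+^q$ is a positive multiple of $\int_0^\infty(x-z)_+^\alpha z^{q-\alpha-1}\,dz$.

We use these formulas with $q=1/|\kappa(t)|\ge\alpha$ in \eqref{eq:F}. By Tonelli's theorem and homogeneity, we get the representation in \eqref{eq:mix}. Let $F$ be bounded on $|Y|\le3\varepsilon$. The pairs with $a<-\varepsilon$ do not contribute on $|Y|\le\varepsilon$, and we discard them. For the other pairs, the average of $(a+v\cdot Y)_+^\alpha$ over $|Y|\le3\varepsilon$ is at least a fixed positive multiple of $(1+|a|)^\alpha$. This gives the moment condition.
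\end{proof}

In particular, $F$ is of class $C^1$ near the origin. Since $F$ is convex and strictly decreasing in $y$, we have $\partial_yF(0)<0$. The representation \eqref{eq:mix} leads to two obstructions. The first comes from rapid oscillation.

\begin{lem}\label{lem:osc}
If $d/2+2<s<\alpha+(d+1)/2$, then some function of class $H^s$ near $0$, with positive definite Hessian, is not realizable on any ball centered at $0$.
\end{lem}
\begin{proof}
Note that $\alpha>3/2$. Fix an integer $n>\alpha+1$, and a non-zero $\beta\in C_c^\infty((-\frac12,\frac12)^d)$ whose moments of order less than $n$ vanish. Given a cube $Q$ in the unit ball and a large $\lambda$, put
\[
g(\theta)=\sum_i\pm\beta(\lambda(\theta-\theta_i)),
\]
where $\theta_i$ runs over the points of $\lambda^{-1}\Z^d$ whose cells lie in $Q$. Then $\Vert g\Vert_{H^s}\le C\lambda^s$ and $\int g^2\ge|Q|/C$. We claim that the signs can be chosen so that
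\begin{equation}\label{eq:disc}
\Bigl|\int gP_+^\alpha\,d\theta\Bigr|\le C\lambda^{-\alpha-(d+1)/2}\sqrt{\log\lambda}
\end{equation}
for all polynomials $P(\theta)=a+x\cdot\theta-\tau|\theta|^2$ with $|a|,|x|\le1$ and $0<\tau\le1$.

If $P_+\ne0$, then $P=\tau(\rho^2-|\theta-z|^2)$ for some $z$ and $\rho>0$. Let $\delta(\theta)$ be the distance to the sphere $\{P=0\}$. Where $P>0$ we have $P=\tau\delta(\rho+|\theta-z|)$, so $|\nabla P|\le2P/\delta$ and $|P''|\le2P/\delta^2$. In the unit ball, $P_+\le C\delta$, and therefore the $n$-th derivatives of $P_+^\alpha$ are $O(\delta^{\alpha-n})$. By Taylor's formula and the vanishing moments, the numbers $b_i=\int\beta(\lambda(\theta-\theta_i))P_+^\alpha\,d\theta$ satisfy
\[
|b_i|\le C\lambda^{-d-\alpha}(1+\lambda\delta(\theta_i))^{\alpha-n}.
\]
For $j\geq0$, at most $C2^j\lambda^{d-1}$ of the points $\theta_i$ satisfy $\lambda\delta(\theta_i)\le2^j$. Thus $\sum b_i^2\le C\lambda^{-2\alpha-d-1}$.

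Take independent random signs. By Hoeffding's inequality, \eqref{eq:disc} fails for a given $P$ with probability at most $2\lambda^{-M}$, where $M$ is as large as we wish if the constant in \eqref{eq:disc} is large. So some choice of signs works on a $\lambda^{-\alpha-d}$-net of coefficients. The integral is Lipschitz in the coefficients, uniformly in $\lambda$, and the claim follows.

Fix $r$ with $s<r<\alpha+(d+1)/2$, and disjoint cubes $Q_k$ that shrink to $0$. Let $g_k$ be the function just constructed for $Q_k$ and $\lambda_k$, and put
\[
f=|\theta|^2/2+\sum_k\lambda_k^{-r}g_k .
\]
We take $\lambda_k$ so large that $|Q_k|\ge1/\log\lambda_k$ and the sum is small in $H^s$, hence in $C^2$. Suppose that $f$ is realizable near $0$. For large $k$, the mean value theorem gives
\[
F(\theta,|\theta|^2/2)-1=\lambda_k^{-r}w(\theta)g_k(\theta)\qquad\text{on }Q_k,
\]
where $w\ge|\partial_yF(0)|/2$. We multiply by $g_k$ and integrate. Using $\int g_k=0$, \eqref{eq:mix} and \eqref{eq:disc}, we obtain $\lambda_k^{-r}|Q_k|\le C\lambda_k^{-\alpha-(d+1)/2}\sqrt{\log\lambda_k}$. This is false for large $k$.
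\end{proof}

The second obstruction comes from the sign of a singularity at one point. For $\gamma>0$, put
\[
k_\gamma(x)=(1+x)^\gamma+(1-x)_+^\gamma-2,\qquad x\ge0 .
\]
We need the classical identity
\begin{equation}\label{eq:harm}
\int_0^\infty k_\gamma(x)x^{-1-2\gamma}\,dx=0,\qquad0<\gamma<1,
\end{equation}
which says that the fractional Laplacian $(-\Delta)^\gamma$ of $x_+^\gamma$ vanishes on the positive half-line (see \cite{BV}).

\begin{lem}\label{lem:cusp}
If $2<\alpha<b<\alpha+\dist(\alpha,2\Z)$, then $f(\theta)=|\theta|^2/2-|\theta|^b$ is not realizable on any ball centered at $0$.
\end{lem}
\begin{proof}
Restricting to a line, we can assume $d=1$. The number $\alpha$ is not an even integer. Let $2m$ be the largest even integer below it, and put $\gamma=\alpha-2m$ and $\tau=b-2m$. Then $\gamma<\tau<\min\{2\gamma,2\}$, and $b<\alpha+1$.

Suppose that $f$ is realizable near $0$. Then
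\[
F(x,0)=1+f(x)w(x),\qquad w(x)=-\int_0^1\partial_yF(x,zf(x))\,dz,\qquad w(0)>0 .
\]
By \eqref{eq:mix} and Taylor's formula for $x_+^{\alpha-1}$, the function $\partial_yF(Y)$ is a polynomial plus $O(|Y|^{\alpha-1})$. Hence $w$ is a polynomial plus $O(|x|^{\alpha-1})$. As $b<\alpha+1$, it follows that $F(x,0)$ is a polynomial plus $-w(0)|x|^b+o(|x|^b)$. Let $H(x)$ be $F(x,0)+F(-x,0)$ minus its Taylor polynomial of degree $2m$ at $0$. Since $H$ is even and $2m<b<2m+2$, we have $H(x)\sim-2w(0)x^b$ as $x\downarrow0$. For a small fixed $\rho>0$, this gives
\begin{equation}\label{eq:diverge}
\int_\varepsilon^\rho H(x)x^{-1-b}\,dx\to-\infty,\qquad\text{as }\varepsilon\downarrow0 .
\end{equation}

On the other hand, $H(x)=\int H_a(|v_1|x)\,d\nu$, where $H_a(x)$ is $(a+x)_+^\alpha+(a-x)_+^\alpha$ minus its Taylor polynomial of degree $2m$. We claim that
\begin{equation}\label{eq:tail}
\int_\varepsilon^\infty H_a(x)x^{-1-b}\,dx\ge0,\qquad\text{for all }a\in\R\text{ and }\varepsilon>0 .
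\end{equation}
For $a\le0$ we have $H_a\ge0$. For $a>0$ we can take $a=1$, by scaling. Then $H_1(x)$ is a positive multiple of $\int_0^x(x-y)^{2m-1}k_\gamma(y)\,dy$. By Fubini's theorem, the integral in \eqref{eq:tail} is a positive multiple of
\[
\int_0^\infty k_\gamma(y)y^{-1-\tau}V(y)\,dy,\qquad V(y)=\int_{\max\{1,\varepsilon/y\}}^\infty(z-1)^{2m-1}z^{-1-b}\,dz .
\]
If $\gamma\ge1$, then $k_\gamma\ge0$ by convexity. If $\gamma<1$, then $k_\gamma$ changes sign once, from negative to positive, at some point $y_0$. Since $V$ is non-decreasing, the last integral is at least $V(y_0)\int_0^\infty k_\gamma(y)y^{-1-\tau}\,dy$. Bernoulli's inequality gives $k_\gamma\ge(2\gamma/\tau)k_{\tau/2}$, so this quantity is non-negative by \eqref{eq:harm}. This proves \eqref{eq:tail}.

Finally, $|H_a(x)|\le C(|a|+x)^\alpha$ and $b>\alpha$. From \eqref{eq:tail} we obtain
\[
\int_\varepsilon^\rho H(x)x^{-1-b}\,dx\ge-C\int\!\!\int_\rho^\infty(|a|+x)^\alpha x^{-1-b}\,dx\,d\nu>-\infty,
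\]
uniformly in $\varepsilon$. This contradicts \eqref{eq:diverge}.
\end{proof}

The two obstructions together match the exponent in Proposition \ref{pro:open}.

\begin{thm}\label{thm:sharp}
Let $\varphi$ be a variable $\kappa$-exponential with $\essinf|\kappa|>0$, and let $u_0$ be essentially unbounded and satisfy \eqref{eq:a4}. Put $\alpha=1/\esssup|\kappa|$ and
\[
s_*=\frac d2+\alpha+\max\Bigl\{\frac12,\ \dist(\alpha,2\Z)\Bigr\}.
\]
\begin{itemize}
\item[(i)] If $s>s_*$, then every function of class $H^s$ near a point $\theta_0\in\R^d$, with positive definite Hessian at $\theta_0$, is realizable on some ball centered at $\theta_0$.
\item[(ii)] If $d/2+2<s<s_*$, then some such function is not realizable on any ball centered at $\theta_0$.
\end{itemize}
\end{thm}
\begin{proof}
We can assume $\theta_0=0$.

(i) After a cut-off, $f\in H^s(\R^d)$. For $0<\rho\le1$, put
\[
f_\rho(\theta)=\rho^{-2}\bigl(f(\rho\theta)-f(0)-\rho\nabla f(0)\cdot\theta\bigr),
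\]
and let $\Omega$ be the ball $|\theta|<1/2$. The linear maps $f\mapsto f_\rho$ from $H^s(\R^d)$ to $H^s(\Omega)$ are uniformly bounded. Indeed, the frequencies $|\xi|>1/\rho$ contribute at most $C\rho^{s-d/2-2}\Vert f\Vert_{H^s}$. The other frequencies give a function that vanishes at $0$ together with its gradient, and whose derivatives of order at least $2$ are bounded by $\int|\xi|^2|\widehat f|\le C\Vert f\Vert_{H^s}$.

For smooth $f$, we have $f_\rho\to\frac12\theta\cdot f''(0)\theta$ in $H^s(\Omega)$ as $\rho\to0$. By density, the same holds for all $f\in H^s(\R^d)$. Proposition \ref{pro:open} shows that $\rho^2f_\rho$ is realizable on $\Omega$ for small $\rho$. Hence $f$ is realizable on $\rho\Omega$.

(ii) If $s<\alpha+(d+1)/2$, we apply Lemma \ref{lem:osc}. Otherwise $\dist(\alpha,2\Z)>1/2$. Since $s_*>d/2+2$ forces $\alpha>3/2$, we then have $\alpha>5/2$. Choose $b$ with
\[
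\max\{\alpha,s-d/2\}<b<\alpha+\dist(\alpha,2\Z).
\]
The function $|\theta|^2/2-|\theta|^b$ is of class $H^s$ near $0$, because $s<b+d/2$, and its Hessian at $0$ is the identity. By Lemma \ref{lem:cusp}, it is not realizable on any ball centered at $0$.
\end{proof}

\begin{example}
For $2/3\le\kappa\le1$ we have $s_*=d/2+2$, so local realization holds in every space $H^s$ that embeds in $C^2$. For $\kappa=1/2$ the exponent is $d/2+5/2$. It equals $d/2+4$ throughout the interval $2/7\le\kappa\le1/3$, and $d/2+9/2$ for $\kappa=1/4$. It tends to infinity as $\kappa\to0$, in agreement with the fact that the potentials of ordinary exponential families are analytic.
\end{example}

\end{document}
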